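# Beyond the Single Best: What an LLM Ensemble Is Worth on Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

When can several weak language models replace one strong model, regardless of how hard the questions are? We study this in the ability–difficulty model of Ai, Pan, Simchi-Levi, Tambe and Xu, where the Optimal Weight (OW) rule aggregates agents of abilities $\beta_1,\dots,\beta_N$. For two options we give an exact answer. The ensemble is at least as accurate as a model of ability $\gamma$ under every difficulty distribution if and only if $\gamma\le\mathbb E|\pm\beta_1\pm\dots\pm\beta_N|$, with independent uniform signs. The proof rests on a new inequality saying that the absolute value of a Rademacher sum is skewed to the right at every exponential scale. For $K$ options, the corresponding quantity is the expected excess of the maximum load when the abilities are thrown into $K$ bins. This formula fails to be exact for every $K\ge3$, but it is always correct within a factor of $3$, and the best factor tends to $1+\sqrt2$ as $K\to\infty$. For every $K$, we also determine exactly which single models the ensemble never beats.

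## 1 Introduction

A practitioner who cannot use a strong LLM may query several weaker ones and combine their answers. Ai et al. (2025) describe the best way to do so. In their model with question difficulty, agent $i$ answers a question of difficulty level $\alpha$ correctly with probability $\sigma_K(\alpha\beta_i)$, where $\sigma_K(x)=e^x/(e^x+K-1)$. Voting with weights $\beta_i$ is Bayesian optimal for every distribution of $\alpha$ (their Theorem C.2). It beats its best member unless that member outweighs all the others together (their Proposition 3.4).

The relevant rival, however, is often a stronger model outside the ensemble, and then the winner can depend on the dataset. With two options, three agents of ability $1$ beat an agent of ability $1.8$ on easy questions and lose to it on hard ones. A benchmark comparison therefore need not carry over to deployment. This leads us to ask:

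> *Which single models does an ensemble beat on every dataset?*

**Overview of Results.** We measure an ensemble by the ability that one agent would need to match its accuracy. As the difficulty varies, this ability ranges between a *floor* and a *ceiling*. The ceiling has a short description for every $K$: split the agents into two teams as evenly as possible and take the total ability of the stronger team (Proposition 2.2).

Our main results concern the floor. Let $G(\beta)$ be the ensemble's ability in the limit of very hard questions. For $K=2$ it equals $\mathbb E|\sum_i\pm\beta_i|$, and we prove that it is exactly the floor (Theorem 3.1). It follows that the log-odds of OW being correct is at least $\|\beta\|_2/\sqrt2$, which is best possible at every value of $\|\beta\|_2$ (Corollary 3.3).

For $K\ge3$, questions of intermediate difficulty can be worse for the ensemble than the hardest ones. We show that the floor is still at least $G(\beta)/3$ (Theorem 4.1), and that the optimal constant tends to $\sqrt2-1$ as $K$ grows (Theorem 4.2). These statements cover all ensemble sizes and all abilities.

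**Additional Discussions on Related Works.** The closest results are error bounds for the optimal binary vote (Berend and Kontorovich, 2015; Manino et al., 2019; Kontorovich and Avital, 2025) and the $\ell_2$ lower bound on total variation of Kontorovich (2024). For $K=2$, they can be combined to give the order of magnitude of the floor. We obtain its exact value, and bounds for general $K$ whose constants do not depend on $K$. Appendix A gives the comparison and the origins of the techniques.

## 2 Model

We use the model of Ai et al. (2025, Appendix C), which builds on Whitehill et al. (2009). The true label $S^*$ is uniform on $[K]$. The difficulty level $\alpha$ is drawn independently from a distribution $D$ on $(0,\infty)$, and a larger $\alpha$ means an easier question. We identify a *dataset* with its distribution $D$. Given $(S^*,\alpha)$, the answers $A_1,\dots,A_N$ are independent. Agent $i$ is correct with probability $\sigma_K(\alpha\beta_i)$ and otherwise picks a uniformly random wrong label. Abilities are positive; an agent of ability zero is pure noise and can be deleted.

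The *load* of label $s$ is $L_s=\sum_i\beta_i\mathbf 1\{A_i=s\}$. Given $\alpha$, the posterior of $s$ is proportional to $e^{\alpha L_s}$. Thus the rule that outputs a label of maximum load is Bayesian optimal, however it breaks ties. We call it OW (Ai et al. call this version EOW).

Let $P(\beta)$ be the accuracy of OW at $\alpha=1$, so that its accuracy at level $\alpha$ is $P(\alpha\beta)$. Define the *effective ability*
$$g(\beta)=\sigma_K^{-1}(P(\beta))=\log\frac{(K-1)P(\beta)}{1-P(\beta)}.$$
Bayesian optimality gives $g(\beta)\ge\max_i\beta_i$. The floor and the ceiling are
$$\underline\gamma(\beta)=\inf_{\alpha>0}\frac{g(\alpha\beta)}{\alpha},\qquad \overline\gamma(\beta)=\sup_{\alpha>0}\frac{g(\alpha\beta)}{\alpha}.$$

On a dataset $D$, the ensemble has accuracy $\mathbb E_D\,\sigma_K(g(\alpha\beta))$ and a rival of ability $\gamma$ has accuracy $\mathbb E_D\,\sigma_K(\alpha\gamma)$. Since $D$ may be a point mass, the ensemble is at least as accurate on every dataset if and only if $\gamma\le\underline\gamma(\beta)$. Likewise, the rival is at least as accurate on every dataset if and only if $\gamma\ge\overline\gamma(\beta)$.

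Write $\mathbb E_0$ for expectation when the answers are independent and uniform on $[K]$. Let $X_s=L_s-\|\beta\|_1/K$ be the centered loads and let $X^+=\max_sX_s$. Let $X^-$ be the centered load of a uniformly random label other than the winner. Put
$$\lambda(b)=\log\frac{e^b+K-1}{K}-\frac bK\ge0,\qquad \Lambda(t)=\log\mathbb E_0e^{tX_1}=\sum_i\lambda(t\beta_i).$$
The two quantities in our results are
$$G(\beta)=\frac K{K-1}\,\mathbb E_0X^+,\qquad M(\beta)=\min_{I\subseteq[N]}\max\{\beta(I),\beta(I^c)\},$$
where $\beta(I)=\sum_{i\in I}\beta_i$. Both are homogeneous of degree one in $\beta$.

**Proposition 2.1.** *We have*
$$KP(\beta)=\mathbb E_0e^{X^+-\Lambda(1)},\qquad g(\beta)=\log\mathbb E_0e^{X^+}-\log\mathbb E_0e^{X^-}.\tag{1}$$
*Moreover $g(\alpha\beta)/\alpha\to G(\beta)$ as $\alpha\to0$. In particular $\underline\gamma(\beta)\le G(\beta)$.*

**Proposition 2.2.** *For every $K\ge2$, we have $\overline\gamma(\beta)=\lim_{\alpha\to\infty}g(\alpha\beta)/\alpha=M(\beta)$.*

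So an ensemble is always worth most on the easiest questions. The remaining issue is whether it is worth least on the hardest.

## 3 Valuing an Ensemble with Two Options

For $K=2$, we have $G(\beta)=\mathbb E|\sum_i\varepsilon_i\beta_i|$ with independent uniform signs $\varepsilon_i$. Call agent $k$ a *dictator* if $\beta_k\ge\sum_{i\ne k}\beta_i$.

**Theorem 3.1.** *Let $K=2$. For every $N$ and $\beta$,*
$$g(\beta)\ \ge\ \mathbb E\Big|\sum_{i=1}^N\varepsilon_i\beta_i\Big|,$$
*with equality if and only if there is a dictator. Consequently $\underline\gamma(\beta)=G(\beta)$.*

By (1), the inequality can be stated without reference to voting. If $Y$ is the absolute value of any Rademacher sum, then
$$\mathbb E\,e^{t(Y-\mathbb EY)}\ \ge\ \mathbb E\,e^{-t(Y-\mathbb EY)}\qquad\text{for all }t\ge0 .$$

The proof merges two agents into one. When agents $i$ and $j$ agree, they act as one agent of ability $\beta_i+\beta_j$. When they disagree, they act as one of ability $|\beta_i-\beta_j|$. The value $G$ is exactly the average of its values on the two merged ensembles. We need a pair for which $g$ is at least the corresponding average, and a correlation inequality shows that such a pair always exists.

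**Corollary 3.2.** *Let $K=2$, and consider a rival of ability $\gamma$.*

- *If $\gamma\le G(\beta)$, OW is at least as accurate on every dataset.*
- *If $\gamma\ge M(\beta)$, the rival is at least as accurate on every dataset.*
- *If $G(\beta)<\gamma<M(\beta)$, the rival is strictly better on all sufficiently hard questions, and OW is strictly better on all sufficiently easy ones.*

**Example 1.** For $N$ agents of ability $1$,
$$G=N2^{1-N}\binom{N-1}{\lfloor (N-1)/2\rfloor}\sim\sqrt{2N/\pi},\qquad M=\lceil N/2\rceil .$$
For large $r$, matching a model of ability $r$ takes about $2r$ agents on the easiest questions. Matching it on every dataset takes about $\pi r^2/2$.

**Example 2.** The simulation of Ai et al. uses accuracies $0.6,0.7,0.8,0.9$. For $K=2$, the abilities are $\log\frac32,\log\frac73,\log4,\log9$. Then
$$G=\tfrac34\log9+\tfrac14\log14\approx2.308,\qquad M=\log\tfrac{27}2\approx2.603 .$$
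Across all difficulty levels, this ensemble has between about $1.05$ and $1.18$ times the ability of its best member. At $\alpha=1$, Theorem 3.1 guarantees accuracy $90.95\%$, and the exact value is $91.2\%$.

Szarek (1976) proved that $\mathbb E|\sum_i\varepsilon_i\beta_i|\ge\|\beta\|_2/\sqrt2$. Combining this with Theorem 3.1 gives a closed-form guarantee.

**Corollary 3.3.** *For conditionally independent binary agents with accuracies $x_i\in(\frac12,1)$, the accuracy $P$ of OW satisfies*
$$\log\frac P{1-P}\ \ge\ \Big(\frac12\sum_{i=1}^N\log^2\frac{x_i}{1-x_i}\Big)^{1/2}.$$
*Two agents of any common accuracy attain equality.*

## 4 Valuing an Ensemble with Many Options

### 4.1 A Guarantee Independent of the Number of Options

**Theorem 4.1.** *For every $K\ge2$, $N$ and $\beta$, we have $G(\beta)/3\le\underline\gamma(\beta)\le G(\beta)$.*

The floor is therefore governed by a weighted balls-into-bins problem. For $N$ agents of ability $1$, classical maximum-load estimates (Raab and Steger, 1998) give a floor of order $\log K/\log\log K$ when $N=K$. They give order $\sqrt{N\log K/K}$ when $N\ge K\log K$. The ceiling is $\lceil N/2\rceil$ in both cases.

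### 4.2 From Two Options to Infinitely Many

Define the best constant in Theorem 4.1 by
$$\kappa_K=\inf_{N,\beta}\frac{\underline\gamma(\beta)}{G(\beta)}=\inf_{N,\beta}\frac{g(\beta)}{G(\beta)} .$$
Theorem 3.1 says that $\kappa_2=1$. No other number of options has this property.

**Theorem 4.2.** *For every $K\ge3$, we have $\frac13\le\kappa_K<1$. Moreover,*
$$\lim_{K\to\infty}\kappa_K=\sqrt2-1 .$$

The limit is approached by large crowds of weak, equal agents. They are worth least at the difficulty where the crowd's error rate is $K^{-(3-2\sqrt2)+o(1)}$. So for large $K$, the worst case occurs on questions that the ensemble already answers correctly with probability close to one.

## 5 Conclusion and Discussion

In the ability–difficulty model, two numbers decide whether a comparison between an ensemble and a single model holds on every dataset. We determined both for two options. For more options we determined the ceiling exactly, and the floor up to a constant factor whose optimal value is known in the limit. The results are theoretical, and they assume that all models experience a question through the same difficulty level.

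Several questions remain. For $K=2$, is $g(\alpha\beta)/\alpha$ nondecreasing in $\alpha$, so that the ensemble and its rival change places only once? Is $\kappa_K\ge\sqrt2-1$ for every finite $K$? How much of the floor survives when the weights are estimated without labels?

## A Omitted Details in Section 1

### A.1 Related Works

**Multi-agent LLM reasoning.** Chen et al. (2024) and Liu (2026) study how a mixture of easy and hard questions shapes the accuracy of repeated voting. Chen (2026) and Kohli (2026) study the limits that shared errors place on ensembles. Our comparison is with an outside model and is uniform over difficulty distributions.

**Information aggregation.** Log-odds weights go back to Nitzan and Paroush (1982). Grofman et al. (1983) discuss the trade-off between group size and competence. For $K=2$, the bound $1-P\le\frac12\prod_i2\sqrt{x_i(1-x_i)}$ (Gao et al., 2016; Manino et al., 2019) sharpens that of Berend and Kontorovich (2015). Kontorovich and Avital (2025) extend it to asymmetric agents. It is stronger than Theorem 3.1 for large ensembles at a fixed difficulty. As $\alpha\to0$, however, it bounds $g(\alpha\beta)$ below only by a term of order $\alpha^2$.

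Kontorovich (2024, Section 2.3) passes to uniform signs, as we do in (1), and applies a Khintchine-type lemma of Lowther. In our notation he obtains $2P-1\ge0.4571\,(1-e^{-\|\beta\|_2/2})$. Corollary 3.3 replaces the right side by the optimal function $\tanh(\|\beta\|_2/\sqrt8)$.

**Techniques.** Proposition 2.2 is a comparison of experiments in the sense of Blackwell (1953); Kontorovich (2026) uses such comparisons between binary ensembles of equal size. Replacing two numbers by their sum or difference is familiar from number partitioning (Karmarkar and Karp, 1982). The two copies in Lemma C.1 are the duplicate variables of Ginibre (1970). The moment bounds in Appendix D follow Gallager (1965), and bounds of the type (6) are standard in coding theory (see Mori and Tanaka, 2014).

## B Omitted Details in Section 2

### B.1 Proof of Proposition 2.1

At $\alpha=1$ and given $S^*=s$, the answers have density $e^{X_s-\Lambda(1)}$ with respect to the uniform law. If $f$ is the output of OW, then
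$$P=\frac1K\,\mathbb E_0e^{X_f-\Lambda(1)},\qquad 1-P=\frac1K\,\mathbb E_0\sum_{s\ne f}e^{X_s-\Lambda(1)}=\frac{K-1}K\,\mathbb E_0e^{X^--\Lambda(1)}.$$
This gives (1). Scaling $\beta$ scales the loads, so
$$g(\alpha\beta)=\alpha\,(\mathbb E_0X^+-\mathbb E_0X^-)+\frac{\alpha^2}2\,(\operatorname{Var}_0X^+-\operatorname{Var}_0X^-)+O(\alpha^3).\tag{2}$$
The centered loads sum to zero, so $\mathbb E_0X^-=-\mathbb E_0X^+/(K-1)$. Hence the linear coefficient is $G(\beta)$. ∎

### B.2 Proof of Proposition 2.2

We first show that one agent of ability $b=\beta(I)$ can simulate a nonempty team $I$. Let $\pi_s$ be the law of the team's answers given $S^*=s$. Put $x=\sigma_K(b)$ and $y=1/(e^b+K-1)$, so that $x-y=1-Ky>0$.

The team's loads are nonnegative and sum to $b$, so $\sum_r(e^{L_r}-1)\le e^b-1$. Hence, at every answer profile,
$$\frac{\pi_s}{\sum_r\pi_r}=\frac{e^{L_s}}{\sum_re^{L_r}}\ge y .$$
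Therefore $\nu_s=(\pi_s-y\sum_r\pi_r)/(x-y)$ is a probability distribution. Since $\sum_r\nu_r=\sum_r\pi_r$, we have $x\nu_s+y\sum_{r\ne s}\nu_r=\pi_s$. Thus, if we sample from $\nu_r$ whenever the single agent answers $r$, we reproduce the team's law under every true label.

Apply this to $I$ and $I^c$. With two agents it is optimal to follow the stronger one, so $g(\beta)\le\max\{\beta(I),\beta(I^c)\}$. Minimizing over $I$ and rescaling gives $g(\alpha\beta)\le\alpha M(\beta)$.

Conversely, OW can err only if the set $B$ of wrong agents satisfies $\beta(B)\ge\beta(B^c)$. This forces $\beta(B)\ge M(\beta)$. A given set $B$ occurs with probability at most $(K-1)^{|B|}e^{-\alpha\beta(B)}$. Summing gives $1-P(\alpha\beta)\le K^Ne^{-\alpha M(\beta)}$, so $g(\alpha\beta)\ge\alpha M(\beta)-O(1)$ as $\alpha\to\infty$. ∎

## C Omitted Details in Section 3

Let $K=2$ and $Y=\frac12|\sum_i\varepsilon_i\beta_i|$, so that $X^\pm=\pm Y$. Define
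$$u=\mathbb Ee^{Y},\qquad v=\mathbb Ee^{-Y},\qquad h=\log(uv).$$
By (1), $g=\log(u/v)$.

For a pair $i<j$, let $\beta^+$ and $\beta^-$ be obtained by replacing the two entries $\beta_i,\beta_j$ with the single entry $\beta_i+\beta_j$ or $|\beta_i-\beta_j|$, respectively. A subscript $\pm$ denotes evaluation at $\beta^\pm$. Conditionally on $\varepsilon_i\varepsilon_j=\pm1$, the variable $Y$ has the law associated with $\beta^\pm$. Hence
$$u=\frac{u_++u_-}2,\qquad v=\frac{v_++v_-}2,\qquad G=\frac{G_++G_-}2.\tag{3}$$

### C.1 Choosing the Pair to Merge

**Lemma C.1.** *If $N\ge3$ and all abilities are positive, some pair satisfies $h_+>h_-$.*

*Proof.* Let $\varepsilon'$ be an independent copy of $\varepsilon$, define $Y'$ from it, and put $F=\cosh(Y-Y')$. Conditionally on $\varepsilon_i\varepsilon_j=\varepsilon_i'\varepsilon_j'=\pm1$, the variables $Y$ and $Y'$ are independent and identically distributed. Therefore
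$$u_\pm v_\pm=\mathbb E\big[F\,(1\pm\varepsilon_i\varepsilon_j)(1\pm\varepsilon_i'\varepsilon_j')\big],$$
and
$$\delta_{ij}:=u_+v_+-u_-v_-=2\,\mathbb E\big[F\,(\varepsilon_i\varepsilon_j+\varepsilon_i'\varepsilon_j')\big].$$

Let $J=\{k:\varepsilon_k=\varepsilon_k'\}$, and put $U=\sum_{k\in J}\varepsilon_k\beta_k$ and $V=\sum_{k\notin J}\varepsilon_k\beta_k$. The two Rademacher sums are $U+V$ and $U-V$. It follows that $F=\cosh\min\{|U|,|V|\}$ and
$$\sum_{i<j}\beta_i\beta_j\delta_{ij}=\mathbb E\Big[F\big((U+V)^2+(U-V)^2-2\|\beta\|_2^2\big)\Big]=2\,\mathbb E\Big[F\big(U^2+V^2-\|\beta\|_2^2\big)\Big].$$

Given $J$, the sums $U$ and $V$ are independent, and $\mathbb E[U^2\mid J]+\mathbb E[V^2\mid J]=\|\beta\|_2^2$. Hence
$$\sum_{i<j}\beta_i\beta_j\delta_{ij}=2\,\mathbb E\operatorname{Cov}(F,U^2\mid J,V)+2\,\mathbb E\operatorname{Cov}(F,V^2\mid J,U).$$
Each covariance is between two nondecreasing functions of one variable, $|U|$ or $|V|$. By Chebyshev's association inequality, both are nonnegative.

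For strictness, let $J=\{k,l\}$ consist of two weakest agents, and let all signs outside $J$ be positive. Then $|V|\ge\max_i\beta_i>|\beta_k-\beta_l|$. So $F$ is strictly larger at $|U|=\beta_k+\beta_l$ than at $|U|=|\beta_k-\beta_l|$, and the first covariance is positive on this event. The weighted sum is therefore positive, so some $\delta_{ij}>0$. ∎

### C.2 Proof of Theorem 3.1

If agent $k$ is a dictator, following it always maximizes the load, so $g=\beta_k$. Also $|\sum_i\varepsilon_i\beta_i|=\varepsilon_k\sum_i\varepsilon_i\beta_i$, so $G=\beta_k$. This gives equality in that case, and it covers $N\le2$.

We now induct on the number of positive entries. Let $N\ge3$ and take a pair from Lemma C.1, so that $\Delta h=h_+-h_->0$. We also have $\Delta g=g_+-g_-\ge0$. Indeed, a stronger agent can imitate a weaker one by randomly flipping its answer, and OW is Bayesian optimal.

Apply the identity $\frac{a+b}2=\sqrt{ab}\,\cosh(\frac12\log\frac ab)$ to $u$ and $v$ in (3). Since $\log u_\pm=(h_\pm+g_\pm)/2$ and $\log v_\pm=(h_\pm-g_\pm)/2$, we get
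$$g=\frac{g_++g_-}2+\log\frac{\cosh\big((\Delta h+\Delta g)/4\big)}{\cosh\big((\Delta h-\Delta g)/4\big)} .$$
The last term is nonnegative, and it vanishes only if $\Delta g=0$. By the induction hypothesis and (3),
$$g\ \ge\ \frac{g_++g_-}2\ \ge\ \frac{G_++G_-}2=G .$$

Suppose that $g=G$. Then $\Delta g=0$, and by induction both $\beta^+$ and $\beta^-$ have dictators. Thus $\max\beta^+=g_+=g_-=\max\beta^-$. The merged entry of $\beta^-$ is less than $\beta_i+\beta_j\le\max\beta^+$, so this common maximum is attained by an unmerged agent $k$. Then $\beta_k\ge\|\beta^+\|_1/2=\|\beta\|_1/2$, so $k$ is a dictator of $\beta$.

Applying the inequality to $\alpha\beta$ gives $\underline\gamma\ge G$, and Proposition 2.1 gives the reverse. ∎

Corollary 3.2 follows from this theorem together with Propositions 2.1 and 2.2.

## D Omitted Details in Section 4

Write $m=\mathbb E_0X^+$ and $\Lambda=\Lambda(1)$. Let $\mathbb E_1$ denote expectation given $S^*=1$ and $\alpha=1$, and let $p_s=e^{X_s}/\sum_re^{X_r}$ be the posterior.

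### D.1 Basic Estimates

By Jensen's inequality, (1) and $P=\sigma_K(g)$,
$$m\le\log(KP)+\Lambda,\qquad \log(KP)=\frac{K-1}K\,g-\lambda(g)\le\frac{K-1}K\,g.\tag{4}$$

For $t\in(0,1)$, put $\rho=1/t-1$ and $W=\sum_{s\ne1}e^{t(X_s-X_1)}$. We claim that
$$\big(1+(K-1)e^{-g}\big)^\rho=P^{-\rho}\le\mathbb E_1(1+W)^\rho.\tag{5}$$
From $1\le p_{\max}^{1-t}\sum_sp_s^t$ and $t+t\rho=1$, we get
$$p_{\max}^{-\rho}\le\Big(\sum_sp_s^t\Big)^{1+\rho}=\sum_sp_s\Big(\sum_r(p_r/p_s)^t\Big)^\rho .$$
Take expectations under the marginal law of the answers. Since $P=\mathbb Ep_{\max}$, the left side has mean at least $P^{-\rho}$. By symmetry of the labels, the right side has mean $\mathbb E_1(1+W)^\rho$. This proves (5).

### D.2 Proof of Theorem 4.1

Take $t=1/2$ in (5). This gives $e^{-g}\le\mathbb E_1e^{(X_2-X_1)/2}$, and by independence
$$g\ge\sum_id(\beta_i),\qquad d(b)=\log\frac{e^b+K-1}{2e^{b/2}+K-2}.\tag{6}$$
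With $z=e^{b/2}$, differentiation gives
$$2d'(b)-\frac K{K-1}\lambda'(b)=\frac{z^2+1}{z^2+1+(K-2)}-\frac{2z}{2z+(K-2)}\ge0 .$$
Since $d(0)=\lambda(0)=0$, it follows that
$$\frac K{K-1}\,\Lambda\le2g.\tag{7}$$
By (4) and (7), $G=\frac K{K-1}m\le3g$. Applying this to $\alpha\beta$ proves the lower bound. The upper bound is Proposition 2.1. ∎

### D.3 Proof of Theorem 4.2: The Lower Bound

The bound $\kappa_K\ge1/3$ is Theorem 4.1. For the limit, put
$$R=\log K,\qquad t=1/\sqrt2,\qquad \rho=1/t-1=\sqrt2-1,\qquad c=1/\rho=1+\sqrt2 .$$
Take any sequence of ensembles with $K\to\infty$. Since $G/m\to1$, it suffices to show that $m\le(c+o(1))g$. We will use
$$m\le g+\Lambda,\qquad \Lambda\le2g,\qquad \max_i\beta_i\le g,\qquad m\le\frac{R+\Lambda(\tau)}\tau\quad(\tau>0).\tag{8}$$
The first two follow from (4) and (7). The last follows from $e^{\tau m}\le\mathbb E_0\sum_se^{\tau X_s}$.

The function $\lambda''=\sigma_K(1-\sigma_K)$ increases on $[0,\log(K-1)]$, and $\lambda(0)=\lambda'(0)=0$. So on this interval
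$$b\lambda'(b)\ge2\lambda(b),\qquad\text{that is,}\qquad \lambda(b)/b^2\text{ is nondecreasing}.\tag{9}$$
After passing to a subsequence, one of the following three cases holds throughout.

**Case 1: $g\ge cR$.** By (8), $m\le R+\Lambda\le(\rho+2)g=cg$.

**Case 2: $g\le C$ for a constant $C$.** All abilities are at most $C$, so (9) gives $\Lambda'(1)\ge2\Lambda$ for large $K$. We have $\lambda''(b)\le e^b\lambda''(0)$ for all $b\ge0$, and $\lambda(b)\ge\lambda''(0)b^2/2$ for $b\le C$. Hence $\Lambda(2)\le4e^{2C}\Lambda$, which is bounded.

Sampling a label from the posterior has accuracy $\mathbb E_1p_1\le P$. Two applications of Jensen's inequality give
$$g\ge\log(KP)\ge\mathbb E_1\log(Kp_1)\ge\mathbb E_1X_1-\log\Big(\frac1K\sum_s\mathbb E_1e^{X_s}\Big).$$
Here $\mathbb E_1X_1=\Lambda'(1)$ and $\mathbb E_1e^{X_1}=e^{\Lambda(2)-\Lambda}$. For $s\ne1$ we have $\mathbb E_1e^{X_s}\le e^\Lambda$, because each agent picks $s$ with probability at most $1/K$. Therefore
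$$g\ge\Lambda-\frac{e^{\Lambda(2)}-1}K=(1-o(1))\Lambda ,$$
and $m\le g+\Lambda\le(2+o(1))g$.

**Case 3: $g\to\infty$ and $g\le cR$.** We first show that
$$\Lambda(t)\le\big(\tfrac12+o(1)\big)\Lambda.\tag{10}$$
Every ability $b$ is at most $cR$, so it suffices to bound $\lambda(tb)/\lambda(b)$ uniformly on three ranges.

- If $b\le\log(K-1)$, then (9) gives $\lambda(tb)\le\lambda(b)/2$.
- If $\log(K-1)\le b\le1.2R$, then $\lambda(b)\ge\log2-o(1)$, while $\lambda(tb)\le e^{tb}/K\le K^{1.2t-1}\to0$.
- If $1.2R\le b\le cR$, then $\lambda(b)\ge b-R-o(1)$, and $b-R\to\infty$. Also $\lambda(tb)\le(tb-R)_++\log2\le\frac12(b-R)+\log2$, where the last step uses $b\le cR$.

This proves (10). Set $T=(\Lambda-\sqrt2\,\Lambda(t))/\rho$. Since $(1-t)/\rho=t$, (10) gives
$$\Lambda\le(\sqrt2+o(1))\,T,\qquad \sqrt2\,\Lambda(t)\le(1+o(1))\,T.\tag{11}$$

Next we bound $\mathbb E_1W^\rho$. Let $I$ be the set of agents answering $1$. A change of measure and conditional Jensen give
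$$\mathbb E_1W^\rho=e^{-\Lambda}\,\mathbb E_0\Big[e^{tX_1}\Big(\sum_{s\ne1}e^{tX_s}\Big)^\rho\Big]\le e^{-\Lambda}K^\rho\,\mathbb E_0\Big[e^{tX_1}\big(\mathbb E_0[e^{tX_2}\mid I]\big)^\rho\Big].$$
Agents belong to $I$ independently. The first factor in the last expectation increases with $I$, and the second decreases. By Harris's inequality, the expectation is at most the product of the two expectations. One more use of Jensen's inequality gives
$$\mathbb E_1W^\rho\le e^{-\Lambda}K^\rho e^{(1+\rho)\Lambda(t)}=e^{\rho(R-T)}=:\eta .$$
Since $(1+W)^\rho\le1+W^\rho$, inequality (5) yields
$$(K-1)e^{-g}\le(1+\eta)^{c}-1\le2^{c}\max\{\eta,\eta^{c}\}.\tag{12}$$

If $T\le R$, then (12) gives $g\ge T-O(1)$. By (8), (11) and $g\to\infty$,
$$m\le g+\Lambda\le(1+\sqrt2+o(1))\,g .$$
If $T>R$, then (12) gives $g\ge(1-\rho)R+\rho T-O(1)=\rho(\sqrt2R+T)-O(1)$. By (8) with $\tau=t$ and (11),
$$m\le\sqrt2R+(1+o(1))T\le(c+o(1))\,g .$$

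The three cases together give $\liminf_K\kappa_K\ge\sqrt2-1$. ∎

### D.4 Proof of Theorem 4.2: The Upper Bounds

**A Gaussian limit.** Fix $K$ and $\mu>0$. Take $N$ agents of ability $\mu\sqrt{K/N}$ and let $N\to\infty$. Let $Z_1,\dots,Z_K$ be independent standard normal variables with average $\bar Z$. Let $Z^+$ be their maximum, and let $Z^-$ be a uniformly chosen one of the others.

Under $\mathbb E_0$, the vector $(X_s)_s$ converges in law to $(\mu(Z_s-\bar Z))_s$. Since $\Lambda(\tau)$ converges for every real $\tau$, the expectations defining $G$ and $g$ converge too. The average $\bar Z$ is independent of the centered vector, so its contribution cancels in (1). Thus
$$G\to G_\mu:=\frac{K}{K-1}\,\mu\,\mathbb EZ^+,\qquad g\to g_\mu:=\log\mathbb Ee^{\mu Z^+}-\log\mathbb Ee^{\mu Z^-},$$
and $\kappa_K\le g_\mu/G_\mu$. A Gaussian change of measure also gives
$$\sigma_K(g_\mu)=\frac{\mathbb Ee^{\mu Z^+}}{Ke^{\mu^2/2}}=\mathbb P\Big(Z_1+\mu>\max_{s\ge2}Z_s\Big).\tag{13}$$

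**The limit of $\kappa_K$.** Let $r=\sqrt{2\log K}$ and $\mu=\sqrt2\,r$, and keep $\rho=\sqrt2-1$. Both $\mathbb EZ^+$ and the median of $\max_{s\ge2}Z_s$ equal $(1+o(1))r$. So $G_\mu=(2\sqrt2+o(1))\log K$, and by (13),
$$1-\sigma_K(g_\mu)\ge\tfrac12\,\mathbb P\big(Z_1\le-(\rho+o(1))r\big)=K^{-\rho^2-o(1)} .$$
Hence $g_\mu\le(1+\rho^2+o(1))\log K$. Since $(1+\rho^2)/(2\sqrt2)=\sqrt2-1$, we get $\limsup_K\kappa_K\le\sqrt2-1$.

**Strictness for each $K\ge3$.** As in (2),
$$g_\mu=G_\mu+\tfrac12\mu^2(\operatorname{Var}Z^+-\operatorname{Var}Z^-)+O(\mu^3)\qquad(\mu\to0).$$
It therefore suffices to show that $\operatorname{Var}Z^+<\operatorname{Var}Z^-$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $H=\phi(Z^+)/\Phi(Z^+)$. Integration by parts against the density $K\phi\Phi^{K-1}$ gives
$$\mathbb EZ^+=(K-1)\,\mathbb EH,\qquad \mathbb E(Z^+)^2=1+\tfrac12(K-1)(K-2)\,\mathbb EH^2 .$$
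We also have $\mathbb EZ^-=-\mathbb EZ^+/(K-1)$ and $\mathbb E(Z^-)^2=(K-\mathbb E(Z^+)^2)/(K-1)$. Substituting,
$$\operatorname{Var}Z^+-\operatorname{Var}Z^-=\tfrac12K(K-2)\big(\mathbb EH^2-2(\mathbb EH)^2\big).\tag{14}$$

The variable $\xi=-\log\Phi(Z^+)$ is exponential. Write $H=\psi(\xi)$, where $\psi(-\log\Phi(x))=\phi(x)/\Phi(x)$ and $\psi(0+)=0$. Then
$$\psi'(-\log\Phi(x))=x+\frac{\phi(x)}{\Phi(x)}=\mathbb E[x-Z_1\mid Z_1<x]>0 .$$
The derivative of this expression in $x$ is $\operatorname{Var}(Z_1\mid Z_1<x)>0$. Since $-\log\Phi(x)$ decreases in $x$, the function $\psi$ is increasing and strictly concave.

Let $a=\mathbb EH/\mathbb E\xi$. The function $\psi(y)-ay$ has mean zero under the law of $\xi$, and it changes sign once, from positive to negative. The function $\psi(y)+ay$ is strictly increasing. Their product therefore has negative mean, which says that
$$\mathbb EH^2<a^2\,\mathbb E\xi^2=2(\mathbb EH)^2 .$$
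So (14) is negative for every $K\ge3$, and $\kappa_K<1$. ∎
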